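# Agnostic KWIK learning of factored MDPs and the limits of efficient approximate reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agnostic KWIK learner faces an environment within distance $D$ of its hypothesis class and must either pass or predict with error at most $rD+\epsilon$. Such a learner yields a reinforcement learning agent whose loss is proportional to $rD$. We determine how small $r$ can be for factored MDPs with $n$ binary state variables, a constant number $k$ of parents per variable, three actions and known rewards, with $D$ measured in total variation.

When the parents are unknown and $k\ge3$, the optimal number of passes is $\exp(\Theta((n/r)\log r))$, up to a polynomial factor. This holds for $3\le r\le cn$, $\epsilon\le D\le c/r$ and failure probability at most $1/4$, where $c$ is an absolute constant. For every $k\ge2$, polynomially many passes suffice if and only if $r=\Omega(n)$. When the parents are known, the threshold for the worst dependency graph is $r=\Theta(\sqrt n)$. The same two thresholds govern the mistakes of arbitrary reinforcement learning agents. All bounds concern samples, and our learners are not computationally efficient.

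**Keywords:** KWIK learning, agnostic learning, factored MDPs, PAC-MDP, lower bounds

## 1. Introduction

In the *knows what it knows* (KWIK) model (Li et al., 2011), a learner receives adversarially chosen inputs one at a time. It may answer, in which case the answer must be accurate, or it may pass, in which case it sees a noisy response. Its cost is the number of passes. Szita and Szepesvári (2011) studied the agnostic version, where the target is only $D$-close to the hypothesis class and answers may err by $rD+\epsilon$. They obtained the competitiveness factor $r=2$ for finite and linear classes of real functions. They also showed that the KWIK-Rmax algorithm turns an agnostic model learner into an approximately optimal agent.

The value of this reduction depends on which factors $r$ can be reached with few passes. We settle this, up to constants, for factored Markov decision processes (MDPs) with at least two parents per variable. We also show that no other agent improves the resulting dependence on the number of state variables.

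### 1.1. Motivation

Factored MDPs are a central application of KWIK learning. A state consists of $n$ bits, and the next value of each bit depends on the action and on at most $k$ parent bits. Although there are $2^n$ states, polynomially many samples suffice for constant $k$ when the dependency graph is known (Kearns and Koller, 1999). The same is true when the graph must be learned (Strehl et al., 2007; Diuk et al., 2009; Rosenberg and Mansour, 2021).

These results assume that the factorization is exact. If it holds only up to an error $D$, one can learn each bit separately, but the $n$ errors may add up to order $nD$. The following table shows how much of this loss can be avoided.

| Graph | Log of passes, lower bound | Log of passes, upper bound | Least $r$ with polynomially many passes |
|---|---|---|---|
| known (worst case), $k\ge1$ | $n/r^2$ | $(n/r^2)\log r$ | $\Theta(\sqrt n)$ |
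| unknown, $k=1$ | $n/r^2$ | $(n/r)\log r$ | $\Omega(\sqrt n)$ and $O(\sqrt n\log^{3/2}n)$ |
| unknown, $k=2$ | $n/r$ | $(n/r)\log r$ | $\Theta(n)$ |
| unknown, $k\ge3$ | $(n/r)\log r$ | $(n/r)\log r$ | $\Theta(n)$ |

The table omits constants depending on $k$ and polynomial factors in the number of passes. The upper bounds require $r\ge3$. The lower bounds use three actions and $\epsilon\le D\le c/r$. They require $r\le c\sqrt n$ in the first two rows and $r\le cn$ in the last two.

Three consequences stand out:

- At any constant $r$, the number of passes can be exponential in $n$, even when the graph is known.
- For $k\ge2$, not knowing the graph squares the best factor available to a polynomial learner. In the exact case, it costs only polynomially many more samples.
- For $k\ge2$, the lower bounds hold for every reinforcement learning agent once $1/(1-\gamma)\ge n$ and $D\le c(1-\gamma)/r$, where $\gamma$ is the discount factor. Superpolynomial bounds hold already at polylogarithmic horizons.

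The closest earlier results concern linear classes. In dimension $d$, Du et al. (2020), Van Roy and Dong (2019) and Lattimore et al. (2020) showed that efficient learning must amplify the approximation error by about $\sqrt d$. We borrow their device of hiding a hypothesis by erasing its small values, and our known-graph lower bound has the same form as theirs. Their upper bounds do not apply directly, since the distance between two product distributions is not a fixed norm of the difference of their parameters (see Avital et al., 2026). The unknown-graph case behaves differently: a model has only $O(n)$ parent indices and table entries, yet the amplification is of order $n$.

Amortila et al. (2024) avoid amplification under coverage assumptions, which we do not make. Lu et al. (2024) give upper bounds for approximately factored MDPs with a given factorization, a generative model and an entrywise error measure. To our knowledge, the thresholds and the tight trade-off above are new.

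### 1.2. The organization of the paper

Section 2 defines the learning problem. Section 3 gives a learner and bounds its passes. Section 4 contains the main result, the lower bounds for KWIK learners and for arbitrary agents. Section 5 discusses the remaining gaps. The combinatorial and concentration arguments are in the Appendix.

## 2. From agnostic KWIK learning to factored models

Let $S=\{0,1\}^n$ with $n\ge2$, let $A$ be a finite action set, and let $\mathcal X=S\times A$. A *model* assigns a distribution on $S$ to each $x\in\mathcal X$. We use the total variation distance $\|P-Q\|=\max_W|P(W)-Q(W)|$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

A *graph* is a list $\Gamma=(\Gamma_1,\dots,\Gamma_n)$ of subsets of $[n]$. Its *in-degree* is $\max_i|\Gamma_i|$. The class $\mathcal H_\Gamma$ consists of the models
$$f(s,a)=\bigotimes_{i=1}^n\mathrm{Ber}\big(f_i(s_{\Gamma_i},a)\big),$$
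where the tables $f_i$ take arbitrary values in $[0,1]$. The class $\mathcal H_k$ is the union of $\mathcal H_\Gamma$ over all graphs of in-degree at most $k$. A model $g$, which need not be factored, is *$D$-close* to $\mathcal H$ if some $f\in\mathcal H$ satisfies $\max_x\|f(x)-g(x)\|\le D$.

The adversary fixes a $D$-close model $g$ and then chooses inputs $x_1,x_2,\dots$ adaptively. On input $x_t$, the learner either predicts a distribution or passes and receives a fresh sample from $g(x_t)$. The learner knows $\mathcal H$ and all parameters. Throughout, $D>0$ and $\epsilon,\delta\in(0,1)$.

**Definition 2.1** *A learner is a $(D,r,\epsilon,\delta)$ learner for $\mathcal H$ with KWIK-bound $B$ if the following holds against every adversary with probability at least $1-\delta$: it passes at most $B$ times, and every prediction is within $rD+\epsilon$ of $g(x_t)$.*

We will use two standard facts. If $P,Q$ are product distributions and $P_I,Q_I$ are their marginals on $I\subseteq[n]$, then
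$$\|P_I-Q_I\|\le\|P-Q\|,\qquad \|P_{I\cup I'}-Q_{I\cup I'}\|\le\|P_I-Q_I\|+\|P_{I'}-Q_{I'}\|.\tag{1}$$

## 3. Learning factored models

All our upper bounds use one algorithm. It is the pairwise elimination learner of Szita and Szepesvári (2011) with two changes: comparisons use Scheffé sets (Devroye and Lugosi, 2001), and the threshold for passing is $\lambda$ times the threshold for comparing. Comparing hypotheses only where they disagree is also the idea behind the methods of Diuk et al. (2009) and Amortila et al. (2024).

**Algorithm 1** *Pairwise elimination with two thresholds* (integer parameter $\lambda\ge1$).

- **initialize.** Set $\eta=\epsilon/(4\lambda+1)$ and $\alpha=2D+4\eta$. Let $\mathcal F$ be the set of models in $\mathcal H$ whose table entries are multiples of $\eta/n$, listed in a fixed order. Set $m=\lceil2\eta^{-2}\log(|\mathcal F|/\delta)\rceil$. Initially all members of $\mathcal F$ survive, and each pair has counter and score zero.
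- **predict$(x)$.** If two survivors satisfy $\|f(x)-f'(x)\|>\lambda\alpha$, pass. Otherwise return $f(x)$ for the first survivor $f$.
- **learn$(x,y)$.** Go through the pairs $f<f'$ with $\|f(x)-f'(x)\|>\alpha$, skipping any pair with a deleted member. Let $W$ be the set of states that are more likely under $f(x)$ than under $f'(x)$. Increase the pair's counter by one and its score by
$$\mathbb I\{y\in W\}-\tfrac12\big(f(x)(W)+f'(x)(W)\big).$$
When the counter reaches $m$, delete $f$ if the score is negative and delete $f'$ otherwise.

The analysis uses a two-scale variant of the eluder dimension of Russo and Van Roy (2013). Call $x_1,\dots,x_J$ *$\lambda$-independent* if there are $\alpha>0$ and $f_t,f'_t\in\mathcal H$ such that, for every $t$,
$$\|f_t(x_t)-f'_t(x_t)\|>\lambda\alpha,\qquad \|f_t(x_j)-f'_t(x_j)\|\le\alpha\quad\text{for all }j<t.$$
Let $\dim_\lambda(\mathcal H)$ be the greatest length of such a sequence.

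**Theorem 3.1** *Let $\mathcal H$ be $\mathcal H_k$ or $\mathcal H_\Gamma$. Algorithm 1 is a $(D,2\lambda+1,\epsilon,\delta)$ learner for $\mathcal H$ with KWIK-bound $m\dim_\lambda(\mathcal H)$.*

For in-degree at most $k$ we have $|\mathcal F|\le(n+1)^{kn}(n/\eta+1)^{2^kn|A|}$, so $m$ is polynomial whenever $\lambda$ is. In this section, $\mathrm{poly}$ denotes a fixed polynomial in $n$, $2^k$, $|A|$, $1/\epsilon$ and $\log(1/\delta)$.

### 3.1. Learning with a known graph

Each input uses $n$ table entries. If $\lambda$ earlier inputs together use all of these entries, then (1) limits the disagreement at the new input. Independent sequences therefore behave like cover-free families of sets.

**Theorem 3.2** *Let $\Gamma$ have in-degree at most $k$ and let $3\le r\le n$. Then $\mathcal H_\Gamma$ has a $(D,r,\epsilon,\delta)$ learner with KWIK-bound*
$$\mathrm{poly}\cdot\exp\big(C2^k(n/r^2)\log r\big).$$

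### 3.2. Learning with an unknown graph

When the graph is unknown, we split the bits into $\lambda$ blocks and count the parent configurations of a block. Section 4 shows that this simple count gives the right exponent for $k\ge3$.

**Theorem 3.3** *Let $k\ge1$ and $3\le r\le n$. Then $\mathcal H_k$ has a $(D,r,\epsilon,\delta)$ learner with KWIK-bound*
$$\mathrm{poly}\cdot\exp\big(Ck(n/r)\log r\big).$$

With a single unknown parent, one can come close to the known-graph threshold.

**Theorem 3.4** *For some $r=O(\sqrt n\log^{3/2}n)$, the class $\mathcal H_1$ has a $(D,r,\epsilon,\delta)$ learner with KWIK-bound $\mathrm{poly}$.*

## 4. Reinforcement learning with approximately factored models

### 4.1. Efficient learning agents

An agent follows a single trajectory $s_0,a_0,s_1,\dots$ in an MDP whose transition model $g$ is $D$-close to $\mathcal H$. It knows $\mathcal H$, all parameters, the reward function $R:S\times A\to[0,1]$ and the discount factor $\gamma\in[1/2,1)$. It may randomize and use unlimited computation.

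Let $V_t$ be the agent's expected discounted return from time $t$, given the history up to $s_t$, and let $V^*$ be the optimal value function. Time $t$ is a *$\beta$-mistake* if $V_t<V^*(s_t)-\beta$.

We use Theorem 5.6 of Szita and Szepesvári (2011) in the following form. Given a $(D,r,\epsilon,\delta)$ learner with KWIK-bound $B$ and an exact planner, KWIK-Rmax makes at most
$$(B+1)\cdot\mathrm{poly}\big(1/\epsilon,1/(1-\gamma),\log(1/\delta)\big)\quad\text{mistakes of size}\quad\frac{10(rD+\epsilon)}{(1-\gamma)^2},\tag{2}$$
with probability at least $1-2\delta$. To obtain this form, note that their norm on transition distributions is $2\gamma/(1-\gamma)$ times our distance.

### 4.2. A general lower bound

Our hard environments contain a lock. The agent enters a key, a circuit encodes it, and a secret list of tests examines the encoding. Each satisfied test gives a small chance of reward. The approximation error erases this chance whenever few tests are satisfied, so most wrong keys give no hint about the right one.

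Formally, a *lock* has two parts:

- A Boolean circuit with $\ell$ inputs, $G$ gates of fan-in one or two, and depth $h$.
- For every *key* $z\in\{0,1\}^\ell$, a list of $M$ *tests*, where $M\ge2$ is a power of two. A test is either void (never satisfied) or the conjunction of between one and $j$ gates. We call $j$ the *arity*.

Given an integer $\kappa\ge1$, an input $w$ *exposes* $z$ if the gate values on $w$ satisfy more than $\kappa$ tests of $z$.

**Definition 4.1** *A lock is a $(\lambda,N)$-lock if, for some $\kappa$:*

*(i) every key $z$ has exactly $\lambda\kappa$ non-void tests, and the input $z$ satisfies all of them;*

*(ii) every input exposes at most a fraction $1/N$ of the keys.*

A lock is *rigid* if its arity is one and, at each position in the list, all keys with a non-void test use the same gate. It *fits* if $\ell,G,M\le n/6$. Its *opening time* is $T=\ell+h+\log_2M+3$.

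**Theorem 4.1** *Let $|A|=3$ and $r\ge1$. Suppose a $(\lambda,N)$-lock of arity $j$ fits, with $\lambda\ge24r$ and $N\ge200$. Then the following hold for $\mathcal H=\mathcal H_k$ whenever $k\ge\max(2,j)$.*

*(a) If $\epsilon\le D\le1/\lambda$ and $\delta\le1/4$, every $(D,r,\epsilon,\delta)$ learner has KWIK-bound at least $N/2$. This holds even if a pass reveals $g(x)$ exactly.*

*(b) Suppose $1/(1-\gamma)\ge T$ and $D\le(1-\gamma)/\lambda$. There are a reward function and a start state such that every agent, in some $D$-close environment, makes at least $N/(400(1-\gamma))$ mistakes of size $rD/(1-\gamma)^2$ with probability at least $1/2$.*

*If the lock is rigid, both statements hold for $\mathcal H_\Gamma$ with a single graph $\Gamma$ of in-degree two, and (a) holds with a single graph of in-degree one.*

**Proof** The actions are $0$, $1$ and *wait*. Put $p=D/\kappa$. For each key $z$, define a factored model $f_z$ with the following state bits. All bits are updated simultaneously from the current state.

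- A *register* of $\ell$ bits. Action $0$ or $1$ shifts that bit into the register, and *wait* leaves it unchanged.
- One bit per *gate*, which applies the gate's operation to the bits that feed it.
- A *timer* of $h$ bits. The first becomes $1$ exactly when the action is *wait*. Bit $i+1$ becomes $1$ exactly when bit $i$ is $1$ and the action is *wait*.
- One *guarded copy* per gate, which becomes the conjunction of the gate bit and the last timer bit.
- $M$ *flags*. Flag $i$ becomes $1$ with probability $p$ if the guarded copies satisfy the $i$th test of $z$. Otherwise it becomes $0$.
- A complete binary tree of $M-1$ OR bits above the flags.
- A *latch*, which becomes the OR of itself and the root of the tree.

Since $h\le G$, these use at most $\ell+3G+2M\le n$ bits. The remaining bits are set to $0$. The reward is the value of the latch, and the start state is all zeros.

Flags have at most $j$ parents and other bits at most two, so $f_z\in\mathcal H$. Let $f_\varnothing\in\mathcal H$ be the deterministic model that follows the same rules but always sets the flags to $0$. If the lock is rigid, all these models share one graph.

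Say that a *state* exposes $z$ if its guarded copies satisfy more than $\kappa$ tests of $z$. Define
$$g_z(s,a)=\begin{cases}f_z(s,a)&\text{if $s$ exposes $z$},\\ f_\varnothing(s,a)&\text{otherwise.}\end{cases}$$
At every state that does not expose $z$, reachable or not, $f_z$ raises a flag with probability at most $\kappa p=D$. Thus $g_z$ is $D$-close to $\mathcal H$.

When the guarded copies hold the gate values on input $z$, the probability that $g_z$ raises a flag is $\rho=1-(1-p)^{\lambda\kappa}$. No state gives a larger probability. Since $\lambda D\le1$,
$$\lambda D/2\le\rho\le\lambda D.\tag{3}$$

*Part (a).* For $w\in\{0,1\}^\ell$, let $x_w$ consist of the action *wait* and the state whose guarded copies hold the gate values on $w$, with all other bits zero. Present every $x_w$ once, in a fixed order.

Run a learner with KWIK-bound $B$ against $f_\varnothing$. With probability at least $1-\delta$, it passes at most $B$ times and is always accurate. Draw $z$ uniformly and independently of this run. By (ii), the probability that one of the first $B$ passes exposes $z$ is at most $B/N$.

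If no pass exposes $z$, the run against $g_z$ with the same random bits is identical. In that run the learner predicts at $x_z$, because $x_z$ exposes $z$. But
$$\|g_z(x_z)-f_\varnothing(x_z)\|=\rho\ge12rD>2(rD+\epsilon),$$
so the prediction cannot be accurate for both models. Hence $\delta\ge1-\delta-B/N$, which gives $B\ge N/2$.

This argument is unchanged if all bits other than the flags are always set to $0$. For a rigid lock, that gives in-degree one.

*Part (b).* We first bound $V^*$ from below. From any state, enter $z$ and then wait forever. After $\ell+h+1$ steps, the guarded copies hold the gate values on $z$. Each later step raises a flag with probability $\rho$, and the latch is set $\log_2M+1$ steps after that. Summing the geometric series, and using $\gamma^T\ge1/4$, (3) and $\lambda D\le1-\gamma$, we get for every state $s$
$$V^*(s)\ge\frac{\gamma^T}{1-\gamma}\cdot\frac{\rho}{1-\gamma+\rho}\ge\frac{\lambda D}{12(1-\gamma)^2}=:v.\tag{4}$$

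Next we bound the agent's return. Along any trajectory from the start state, if timer bit $i$ is $1$, then every gate of depth at most $i$ holds its correct value for the current register. This follows by induction on $i$, since the last $i$ actions were *wait*. Consequently the guarded copies are always either all zero or equal to the gate values on some single input. By (ii), every reachable state exposes at most a fraction $1/N$ of the keys.

Draw $z$ uniformly, and couple the runs in $g_z$ and $f_\varnothing$ by using the same random bits for the agent. The runs agree until a flag is first raised, and the run in $f_\varnothing$ is independent of $z$. By (3), the first flag appears at any given step with probability at most $\lambda D/N$. No reward is paid before then, so the expected reward at time $t$ is at most $t\lambda D/N$. Therefore
$$\mathbb E[V_t]\le\frac{\lambda D}{N}\sum_{i\ge0}\gamma^i(t+i)\le\frac{12v\,\big(1+t(1-\gamma)\big)}{N}.$$

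For $0\le t\le N/(200(1-\gamma))$, Markov's inequality and $N\ge200$ give $\mathbb P(V_t\ge v/2)\le1/4$. Whenever $V_t<v/2$, inequality (4) shows that time $t$ is a $(v/2)$-mistake, and $v/2\ge rD/(1-\gamma)^2$. So for some fixed $z$, the expected fraction of these times that are not mistakes is at most $1/4$. By Markov's inequality again, at least half of them are mistakes with probability at least $1/2$. ■

### 4.3. The lock constructions

The circuit encodes a key as a word over a large alphabet. In a rigid lock, each test checks one symbol, and a flag must be reserved for every possible value of that symbol. When the graph is unknown, the choice of parents can name the values instead. All flags are then usable, and each can check several symbols at once. This is the source of the gap between $\sqrt n$ and $n$.

**Lemma 4.2** *There are absolute constants $c,C>0$ with the following property. For each row below and each $r$ in its range, there is a $(\lambda,\max(N,200))$-lock of the stated type that fits, has $24r\le\lambda\le Cr$, and has opening time at most $T_0$.*

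| Row | Type | Range | $\log N$ | $T_0$ |
|---|---|---|---|---|
| 1 | arity 3 | $1\le r\le cn$ | $c(n/r)\log(2r)$ | $n$ |
| 2 | arity 2 | $1\le r\le cn$ | $cn/r$ | $n$ |
| 3 | arity 2 | $\log^4n\le r\le cn$ | $c\sqrt{n/r}\,\log n$ | $C\sqrt{n/r}\,\log n$ |
| 4 | rigid | $1\le r\le c\sqrt n$ | $cn/r^2$ | $n$ |
| 5 | rigid | $\log^4n\le r\le c\sqrt n$ | $c(\sqrt n/r)\log n$ | $C(\sqrt n/r)\log n$ |

We may assume $c\le1/C$. Combining the lemma with Theorem 4.1 gives the main result.

**Theorem 4.3** *Let $|A|=3$, and fix a row of the table and an $r$ in its range. Let the class be $\mathcal H_k$ with $k\ge3$ in row 1, $\mathcal H_k$ with $k\ge2$ in rows 2 and 3, and $\mathcal H_\Gamma$ for a suitable graph of in-degree two in rows 4 and 5.*

*(a) If $\epsilon\le D\le c/r$ and $\delta\le1/4$, every $(D,r,\epsilon,\delta)$ learner has KWIK-bound at least $N/2$. In rows 4 and 5, in-degree one suffices.*

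*(b) If $1/(1-\gamma)\ge T_0$ and $D\le c(1-\gamma)/r$, then every agent, in some $D$-close environment with known rewards, makes at least $N/(400(1-\gamma))$ mistakes of size $rD/(1-\gamma)^2$ with probability at least $1/2$.*

For constant $k\ge3$, row 1 matches the exponent of Theorem 3.3 throughout $3\le r\le cn$. By (2), the same exponent is optimal for reinforcement learning in the regime of part (b) when $r\ge 60$, up to factors polynomial in $n$, $1/D$, $1/(1-\gamma)$ and $\log(1/\delta)$. For the upper bound, use a learner with factor $r/20$ and slack $\epsilon=D$.

Rows 3 and 5 locate the polynomial thresholds. To state them, consider a function $r(n)\ge1$, with each of the following required for all large $n$ and all values of the other parameters:

- It is *KWIK-achievable* if there are $(D,r(n),\epsilon,\delta)$ learners with KWIK-bound polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.
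- It is *RL-achievable* if there are agents whose number of $\big(r(n)D/(1-\gamma)^2+\epsilon\big)$-mistakes is, with probability $1-\delta$, polynomial in these quantities and $1/(1-\gamma)$.

**Corollary 4.4** *Fix $k\ge2$ and $|A|=3$. In either sense:*

*(a) $r(n)$ is achievable for $\mathcal H_k$ if and only if $r(n)=\Omega(n)$;*

*(b) $r(n)$ is achievable for all classes $\mathcal H_\Gamma$ of in-degree at most $k$ if and only if $r(n)=\Omega(\sqrt n)$.*

*For KWIK-achievability, (b) also holds when $k=1$, and $r(n)=\Omega(\sqrt n)$ is necessary for $\mathcal H_1$.*

The factor $n$ cannot be traded for a higher power of the horizon. At $r=n/\log^2n$, row 3 gives $n^{\Omega(\log n)}$ mistakes with $1/(1-\gamma)=O(\log^2n)$ and $1/D$ polynomial in $n$. Thus, for $k\ge2$ and any constants $a<1$ and $b$, no agent for $\mathcal H_k$ has a polynomial bound on its $\big(n^aD/(1-\gamma)^b+\epsilon\big)$-mistakes.

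## 5. Discussion

For binary factored MDPs of constant in-degree $k\ge2$, polynomial learning amplifies the approximation error by $\Theta(\sqrt n)$ in the worst case when the graph is known, and by $\Theta(n)$ when it is not. KWIK-Rmax attains both orders, and no other agent improves them. For unknown graphs with $k\ge3$, we also determined the exponent of the trade-off between accuracy and samples.

Some gaps remain. For known graphs, and for unknown graphs with $k=2$, our exponents differ by a factor of at most $\log r$. The same factor separates the classical bounds for cover-free families (see Füredi, 1996). For $\mathcal H_1$, we located the polynomial threshold only up to logarithmic factors, and the lower bound covers only KWIK learners. Finally, Algorithm 1 stores exponentially many models. We do not know whether the factor $O(\sqrt n)$ for known graphs can be reached in polynomial time.

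## Appendix A. Proofs

### A.1. Proofs for Section 3

**Proof of Theorem 3.1** Take a model within $D$ of $g$ and round its table entries down. By (1), this gives $f^*\in\mathcal F$ within $D+\eta$ of $g$ at every input.

Consider a pair $f<f'$ that contains $f^*$. Whenever its score is updated, $f(x)(W)-f'(x)(W)>\alpha$. If $f=f^*$, the conditional mean of the increment is therefore at least $\alpha/2-D-\eta=\eta$. If $f'=f^*$, it is at most $-\eta$.

Let $Y_t$ be the sum of the centered increments through round $t$, negated when $f=f^*$. Let $m_t$ be the pair's counter. Centered increments lie in $[-1,1]$, so $\exp(\eta Y_t-\eta^2m_t/2)$ is a nonnegative supermartingale starting at one. If this pair deletes $f^*$ in round $t$, then $m_t=m$ and $Y_t\ge m\eta$. By Ville's maximal inequality, the probability that this ever happens is at most $e^{-m\eta^2/2}\le\delta/|\mathcal F|$.

Thus $f^*$ survives forever with probability at least $1-\delta$. On this event, every prediction has error at most
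$$\lambda\alpha+D+\eta=(2\lambda+1)D+\epsilon.$$

Now let $x_1,\dots,x_J$ be the inputs of the first $J$ passes. At pass $t$, choose survivors $f_t,f'_t$ that are more than $\lambda\alpha$ apart at $x_t$. Since both survive, they were more than $\alpha$ apart at no more than $m-1$ earlier passes. Color the passes in order with $m$ colors, giving pass $t$ a color that none of those earlier passes has. Each color class is $\lambda$-independent, so $J\le m\dim_\lambda(\mathcal H)$. ■

A subsequence of a $\lambda$-independent sequence is $\lambda$-independent. In the next three proofs we therefore fix the action, at the cost of a factor $|A|$, and consider an independent sequence of states $s^1,\dots,s^J$. In the first two proofs we take $\lambda=\lfloor(r-1)/2\rfloor\ge r/5$.

**Proof of Theorem 3.2** A *cell* is a pair consisting of an index $i$ and a setting of the bits in $\Gamma_i$. There are $d\le2^kn$ cells. Let $K_t=\{(i,s^t_{\Gamma_i}):i\in[n]\}$.

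No $K_t$ is covered by $\lambda$ or fewer earlier sets. Otherwise we could split $[n]$ into at most $\lambda$ groups, each having the same parent settings in $s^t$ as in one earlier state. By (1), the pair $f_t,f'_t$ would then be at most $\lambda\alpha$ apart at $s^t$.

We now adapt the counting argument of Füredi (1996) to ordered families. Put $\tau=\lceil2d/\lambda^2\rceil$. Call $t$ *fresh* if $K_t$ has a subset of size at most $\tau$ that lies in no earlier set. Different fresh indices have different such subsets. So the number of fresh indices is at most $\sum_{i\le\tau}\binom di\le(e\lambda^2)^\tau$.

Suppose $t_0<\dots<t_{\lambda-1}$ are not fresh. Then for each $i$,
$$\big|K_{t_i}\setminus(K_{t_0}\cup\dots\cup K_{t_{i-1}})\big|>(\lambda-i)\tau.$$
Indeed, if this failed, the difference would split into at most $\lambda-i$ pieces of size at most $\tau$. Each piece lies in an earlier set, so $\lambda$ earlier sets would cover $K_{t_i}$. The differences are disjoint, which gives $d>\tau\lambda(\lambda+1)/2\ge d$, a contradiction.

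Hence $\dim_\lambda(\mathcal H_\Gamma)\le|A|\big(\lambda+(e\lambda^2)^{1+2d/\lambda^2}\big)$, and Theorem 3.1 applies. ■

**Proof of Theorem 3.3** Split $[n]$ into $\lambda$ blocks of size at most $\lceil n/\lambda\rceil$. By (1), for every $t$ there is a block on which the marginals of $f_t$ and $f'_t$ at $s^t$ are more than $\alpha$ apart.

These two marginals depend only on the bits in some set $U_t$ of size $u=\min(n,2k\lceil n/\lambda\rceil)$. No earlier state agrees with $s^t$ on $U_t$, since by (1) the pair would be more than $\alpha$ apart there too. So the pairs $(U_t,s^t_{U_t})$ are distinct, and
$$\dim_\lambda(\mathcal H_k)\le|A|\binom nu2^u\le|A|(e\lambda)^{2k\lceil n/\lambda\rceil}.$$
Theorem 3.1 completes the proof. ■

**Proof of Theorem 3.4** Let $J_0=O(n\log n)$ be the least positive integer with $2^{J_0}>(1+4J_0)^{n+1}$. Put $\lambda_0=\lceil2\sqrt{J_0}\log(2n)\rceil$ and $\lambda=6\lambda_0$. By Theorem 3.1, it suffices to show that there is no $\lambda$-independent sequence $s^1,\dots,s^{J_0}$. Suppose there is one.

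*Step 1: some state is a short combination of earlier ones.* We use the standard determinant argument (see Abbasi-Yadkori et al., 2011). Let
$$\sigma^t=(1,2s^t_1-1,\dots,2s^t_n-1),\qquad \Sigma_t=I/4+\sum_{j<t}\sigma^j(\sigma^j)^\top.$$
Bounding the determinant by the trace gives
$$\prod_{t\le J_0}\big(1+(\sigma^t)^\top\Sigma_t^{-1}\sigma^t\big)=\det(4\Sigma_{J_0+1})\le(1+4J_0)^{n+1}.$$
So $(\sigma^t)^\top\Sigma_t^{-1}\sigma^t\le1$ for some $t$, which we now fix. Put $\omega_j=(\sigma^j)^\top\Sigma_t^{-1}\sigma^t$ and $\xi=\Sigma_t^{-1}\sigma^t/4$. Then
$$\sigma^t=\sum_{j<t}\omega_j\sigma^j+\xi,\qquad\sum_{j<t}\omega_j^2+4\|\xi\|_2^2\le1.\tag{5}$$

*Step 2: a few earlier states cover any $n$ conditions.* A *condition* is an equation $\sigma_a=\pm\sigma_b$, with $a\ne b$, that holds at $s^t$. One of the two coordinates may be the constant one. The linear form $\sigma_a\pm\sigma_b$ has absolute value $2$ at states satisfying the condition and vanishes at other states.

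Applying this form to (5) shows that the earlier states satisfying the condition have total weight $\sum|\omega_j|\ge1/2$. All earlier states together have weight at most $\sqrt{J_0}$. Draw $\lambda_0$ earlier states independently, with probabilities proportional to $|\omega_j|$. They all fail a given condition with probability at most $1/(2n)$. Hence, for any $n$ conditions, there are $\lambda_0$ earlier states such that each condition holds at one of them.

*Step 3: disagreement persists on a condition.* Write $f,f'$ for $f_t,f'_t$, and let $I_i(s)$ be the interval with endpoints $f_i(s)$ and $f'_i(s)$. We construct points
$$p_i^0=f_i(s^t),\quad p_i^1,\quad p_i^2,\quad p_i^3=f'_i(s^t)$$
with the following property for each $l\in\{1,2,3\}$. Either $p_i^{l-1}=p_i^l$, or there is a condition such that both points lie in $I_i(s)$ for every state $s$ satisfying it.

Let $a$ and $b$ be the parents of bit $i$ in $f$ and $f'$, choosing a parent arbitrarily if there is none. If $a=b$, take $p_i^1=p_i^2=p_i^3$ and use the condition $s_a=s^t_a$.

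If $a\ne b$, write $P=f_i(s^t)$ and $Q=f'_i(s^t)$, and let $\bar P,\bar Q$ be the values after the respective parent is flipped. Consecutive terms of $P,\bar Q,\bar P,Q$ are the endpoints of $I_i(s)$ under the three other settings of $(s_a,s_b)$. Project these four points onto $I_i(s^t)$ to obtain $p_i^0,\dots,p_i^3$. Two consecutive projections either coincide or lie in both $I_i(s^t)$ and the interval of the corresponding setting. That setting and the setting in $s^t$ together form the solution set of a condition, as required.

*Step 4: the contradiction.* By the triangle inequality, for some $l$,
$$\Big\|\bigotimes_i\mathrm{Ber}(p_i^{l-1})-\bigotimes_i\mathrm{Ber}(p_i^l)\Big\|>\lambda\alpha/3=2\lambda_0\alpha.\tag{6}$$
Discard the indices with $p_i^{l-1}=p_i^l$. By Steps 2 and 3, the remaining indices split into at most $\lambda_0$ groups. Each group has an earlier state $s^j$ with $p_i^{l-1},p_i^l\in I_i(s^j)$ for all its members $i$. Split each group in two according to whether $p_i^l-p_i^{l-1}$ has the same sign as $f'_i(s^j)-f_i(s^j)$.

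Let $\psi_i$ be the increasing affine map from $I_i(s^j)$ onto its subinterval with endpoints $p_i^{l-1},p_i^l$. It has slope at most one and maps $[0,1]$ into itself. Replace each bit $y_i$ independently by a draw from $\mathrm{Ber}(\psi_i(y_i))$. On each subgroup, this turns the marginals of $f(s^j)$ and $f'(s^j)$ into the marginals of the two products in (6), in one order or the other.

A common random map cannot increase total variation, so each subgroup contributes at most $\alpha$. By (1), the left side of (6) is at most $2\lambda_0\alpha$, a contradiction. ■

### A.2. Proofs for Section 4

**Proof of Lemma 4.2** Let $n_0$ be the largest power of four not exceeding $n/18$, so that $n_0>n/72$. Each construction uses an alphabet of size $q=2^b$, a word length $L=n_0/q$, and an encoding
$$\phi=(\phi_1,\dots,\phi_L):\{0,1\}^\ell\to(\{0,1\}^b)^L.$$

The circuit first computes $\phi(w)$. It then computes the indicators $e_{i,y}=\mathbb I\{\phi_i(w)=y\}$ with one binary decoding tree per symbol. These trees use fewer than $2qL=2n_0$ gates and add depth $b$. Write $Z=\{i:\phi_i(w)=\phi_i(z)\}$. There are always $M=n_0$ tests, of one of two kinds.

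- *Rigid tests.* The positions in the list are the pairs $(i,y)$. The test of $z$ at $(i,y)$ is $e_{i,y}$ if $y=\phi_i(z)$, and is void otherwise. Then $\lambda=L/\kappa$, and $w$ satisfies $|Z|$ tests.
- *Tests of arity $j$.* Fix a list of $n_0$ tuples in $[L]^j$. The test of $z$ for a tuple is the conjunction of $e_{i,\phi_i(z)}$ over its entries $i$. Then $\lambda=n_0/\kappa$, and $w$ satisfies the tests whose tuples lie in $Z^j$.

Property (i) holds for both kinds. For property (ii), we use the bound
$$\mathbb P\big(\mathrm{Bin}(J,\pi)\ge t\big)\le(eJ\pi/t)^t\qquad\text{for integers }t\ge1.\tag{7}$$
Taking $c$ small makes every $L$, $\kappa$ and $\tau$ below an integer larger than any prescribed constant. In particular, the exposed fraction is at most $1/200$.

In rows 1, 2 and 4, the encoding cuts a key of $\ell=Lb\le n_0$ bits into $L$ blocks. This needs no gates, so the lock fits and its opening time is at most $n$. For fixed $w$ and uniform $z$, the set $Z$ contains each index independently with probability $1/q$. Its law does not depend on $w$.

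*Row 1.* Let $u$ be the least power of two with $u\ge8$ and $u^5\ge24r$. Set $q=u^3$ and $\kappa=n_0/u^5$, so that $\lambda=u^5\le8^5r$. Choose the $n_0$ triples independently and uniformly. By (7),
$$\mathbb P(|Z|\ge\kappa)\le\Big(\frac{eL}{q\kappa}\Big)^\kappa=(e/u)^\kappa.$$
Given a set $Z$ with $|Z|<\kappa$, each triple lies in $Z^3$ with probability at most $(\kappa/L)^3=u^{-6}$. At least $\kappa$ triples do so with probability at most
$$\big(en_0u^{-6}/\kappa\big)^\kappa=(e/u)^\kappa.$$
Hence some fixed list of triples has exposure probability at most $2(e/u)^\kappa$. This list works for every $w$, because the law of $Z$ is the same for all of them. Finally, $u/e\ge\sqrt u$, so the exposed fraction is at most
$$2\lambda^{-\kappa/10}\le\exp\big(-c(n/r)\log(2r)\big).$$

*Row 2.* Let $q$ be the least power of two with $q^2/512\ge24r$. Set $\tau=8n_0/q^2$ and $\kappa=64\tau$, so that $\lambda=q^2/512\le96r$. Choose the $n_0$ pairs independently and uniformly. By (7), $\mathbb P(|Z|\ge\tau)\le(e/8)^\tau$. If $|Z|<\tau$, each pair lies in $Z^2$ with probability at most $64/q^2$, so at least $\kappa$ pairs do with probability at most $(e/8)^\kappa$. As in row 1, some fixed list has exposed fraction at most $2e^{-\tau}\le e^{-cn/r}$.

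*Row 4.* Use rigid tests. Let $\lambda$ be the power of two in $[24r,48r)$, and set $q=8\lambda$ and $\kappa=L/\lambda=n_0/(8\lambda^2)$. By (7), the exposed fraction is at most $(e/8)^\kappa\le e^{-cn/r^2}$.

In rows 3 and 5 we use Reed–Solomon codes, as in the superimposed codes of Kautz and Singleton (1964). Let $q=L=\sqrt{n_0}$. A key of $\ell=\tau b$ bits lists the coefficients of a polynomial of degree less than $\tau$ over $\mathbb F_q$, and $\phi$ lists its $q$ values. If $w\ne z$, then $|Z|<\tau$.

Each of the $qb$ output bits is a parity of key bits. It can be computed with at most $\ell$ gates in depth $O(\log n)$. If $\tau\le q/b^2$, the encoding therefore uses at most $n_0$ gates. The lock then fits and has opening time $O(\tau\log n)$. Since $b\le\log n$ and $r\ge\log^4n$, both choices of $\tau$ below meet this condition.

*Row 3.* Let $\tau=\lfloor q/\sqrt{24r}\rfloor$ and $\kappa=\tau^2$, and use all $q^2=n_0$ ordered pairs. Then $\lambda=q^2/\tau^2\in[24r,96r]$.

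*Row 5.* Let $\kappa=\tau=\lfloor q/(24r)\rfloor$, and use rigid tests. Then $\lambda=q/\tau\in[24r,48r]$.

In both rows an input exposes only itself. The exposed fraction is $q^{-\tau}$, which gives the stated values of $N$. ■

**Proof of Corollary 4.4** If $r(n)=\Omega(n)$, the bound of Theorem 3.3 is polynomial. If $r(n)=\Omega(\sqrt n)$, so is the bound of Theorem 3.2. (We replace $r$ by $n$ if it is larger.) For RL-achievability, apply (2) to a learner with factor $r/10$, slack $\epsilon(1-\gamma)^2/10$ and failure probability $\delta/2$.

Conversely, suppose $r(n)/n\to0$ along a subsequence. Apply row 3 of Theorem 4.3 with
$$r'=\max(2r(n),\log^4n),\qquad \frac1{1-\gamma}=\lceil T_0\rceil,\qquad\epsilon=D=\frac{c(1-\gamma)}{r'},\qquad\delta=\frac14.$$
Both $1/\epsilon$ and $1/(1-\gamma)$ are polynomial in $n$, while $N=n^{\omega(1)}$ along the subsequence. Part (a) of that theorem rules out KWIK-achievability. Since $r(n)D/(1-\gamma)^2+\epsilon\le r'D/(1-\gamma)^2$, part (b) rules out RL-achievability.

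If $r(n)/\sqrt n\to0$ along a subsequence, the same argument applies with row 5. For KWIK learners that row needs only in-degree one. This also covers $\mathcal H_1$, which contains the corresponding class $\mathcal H_\Gamma$. ■
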